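# INTEGRAL PENALTY FUNCTIONS WITH FIXED REAL EXPONENTS AND SOME APPLICATIONS OF O-MINIMALITY

Claude

*Autonomous unpublished manuscript*

**1.** We study the minimization of a function $J(a)$, $a\in R^\ell$, subject to a continuum of constraints $g(a,x)\le0$, $x\in Q\subset R^d$. Kaplan [1] met this problem in a Ritz scheme for elastic-plastic torsion. He kept all the constraints by adding to $J$ a penalty of the form

$$\Phi_A(a)=\int_Q\varphi(A,g(a,x))\,dx,\qquad A\to\infty. \tag{1}$$

His theorems describe limit points of the resulting process. Statements about whole trajectories, or about the number of critical values, are now usually derived from o-minimality.

A *structure* is a family of subsets of the spaces $R^n$, called definable, which contains the semialgebraic sets and is stable under Boolean operations, products and projections. It is *o-minimal* if every definable subset of $R$ is a finite union of points and intervals. Definable functions of one variable are then piecewise monotone, and the number of connected components in a definable family is bounded [2]. Limits and derivatives of definable functions are definable. Integrals in general are not, and this is the obstacle in (1).

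Call a set or function *power-subanalytic* if it is definable from the restricted analytic functions and the powers $x\mapsto x^\lambda$, $\lambda\in R$ (see [3]). Examples are the products $\prod x_i^{k_i}(1-x_i)^{r_i}$ of [1] taken with real indices, the corner singularities $\rho^{\pi/\beta}\sin(\pi\theta/\beta)$ of a polygon, signomials, and the penalties $A\max(0,g)^p$. The exponents are always constants, not variables.

**Theorem 1.** *There is an o-minimal structure $\mathcal R$, containing $\exp$ and all power-subanalytic functions, with the following property. For every power-subanalytic $f:R^\ell\times R^d\to R$, the set of those $a$ for which $f(a,\cdot)$ is integrable is definable in $\mathcal R$, and so is the function $a\mapsto\int f(a,x)\,dx$ on this set.*

For rational exponents this is due to Comte, Lion and Rolin [4] (see also [5]). The integrals are then polynomials in subanalytic functions and their logarithms. For real exponents, Soufflet [6] proved non-oscillation for almost all choices of the exponents. Theorem 1 needs no arithmetic condition.

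The difficulty is visible in the integral

$$\int_0^S\frac{s\,ds}{(2-e^{-s})(2-e^{-\lambda(S-s)})},\qquad \lambda>0\ \text{irrational},$$

which is a double integral of the above kind with parameter $e^{-S}$. In its expansion at $S=\infty$, the coefficient of $Se^{-nS}$, $n\ge1$, is $\sum_m2^{-n-m-2}/(m\lambda-n)$. For suitable Liouville numbers $\lambda$ these terms form a divergent series. Thus small divisors and logarithms occur together.

We now define $\mathcal R$. Put

$$\Omega_C=\{Y\in\mathbb C:\operatorname{Re}Y>C(1+|Y|)^{1/2}\},\qquad \Delta_r=\{w\in\mathbb C:|w|<r\}.$$

All holomorphic functions below are real at real points. A holomorphic function $F(Y,w)$ on $\Omega_C^q\times\Delta_r^n$ belongs to the class $\mathcal D$ if for every $N$ it is, on this domain, a finite sum of terms

$$Y^\nu e^{-\alpha\cdot Y}B(Y,w),\qquad \nu\in\mathbb N^q,\quad\alpha\in[0,\infty)^q, \tag{2}$$

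where $B$ is bounded, holomorphic, and independent of every $Y_l$ for which $\alpha_l<N$. We call the $Y_l$ *large* variables and the $w_i$ *small* variables. A *box* is a set $[Y_0,\infty)^q\times[-r',r']^n$ contained in the domain.

Let $\mathcal R$ be generated by the restrictions of all functions of $\mathcal D$ to boxes. It contains the restricted analytic functions and $\exp$, hence all power-subanalytic functions.

**Theorem 2.** *The structure $\mathcal R$ is o-minimal.*

In one variable $\mathcal D$ is essentially Ilyashenko's class of almost regular germs [7]. Kaiser, Rolin and Speissegger [8] proved o-minimality for a class of this type without the factors $Y^\nu$, that is, without logarithms. Quasianalytic algebras with logarithms were constructed in one variable in [9].

In Section 2 we deduce Theorem 1 from Theorem 2. Theorem 2 is proved in Sections 3–5, and Section 6 contains applications.

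**2.** In the next lemma the domains are allowed to shrink.

**Lemma 1.** *The class $\mathcal D$ is preserved by:*

*a) sums, products, partial derivatives, and integration in a small variable;*

*b) the substitution $w_i=e^{-Y_{q+1}}$;*

*c) the substitutions $Y_l=\sum_ja_{lj}Y'_j+h_l(w')$, $w=h(w')$, where $a_{lj}\ge0$, the maps $h_l,h$ are holomorphic, $h(0)\in\Delta_r^n$, and $h_l(0)\in\Omega_C$ whenever the $l$-th row of $(a_{lj})$ vanishes;*

*d) the passage from $F(Z,s,s',w)$, with large variables $Z,s,s'$, to*

$$I(Z,S,w)=\int_{s_0}^{S-s_0}F(Z,s,S-s,w)\,ds,\qquad s_0\in\Omega_C\cap R.$$

*Proof.* Parts a) and c) are checked on each term (2), and b) is Taylor's formula.

For d), let $S\in\Omega_{C'}$ with $C'$ large. Integrate along the broken line with vertices $s_0$, $\frac12\operatorname{Re}S$, $\frac12\operatorname{Re}S+i\operatorname{Im}S$, $S-s_0$. On it both $s$ and $S-s$ lie in $\Omega_C$. Note that $|S|=O((\operatorname{Re}S)^2)$. Consider a term (2) with exponents $\alpha\ge\alpha'$ in $s,s'$; the opposite case is symmetric.

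If $\alpha<N$, then $B$ does not depend on $s,s'$, and the integral is an exponential polynomial in $S$. If $\alpha'\ge N/2$, the integral is $O(|e^{-NS/3}|)$. If $\alpha\ge N$ and $\alpha'<N/2$, then $B$ does not depend on $s'$. We write the integral as the difference of the integrals over the horizontal rays from $s_0$ and from $S-s_0$. The first is $e^{-\alpha'S}$ times a polynomial in $S$ with bounded coefficients, and the second is $O(|e^{-NS/3}|)$. In all cases the dependence on $Z$ keeps the form (2). ∎

Call a function *basic* if it vanishes outside a power-subanalytic set and equals $gF(Y,w)$ on that set, where $F\in\mathcal D$, the functions $g,e^{-Y_l},w_i$ are power-subanalytic, and $(Y,w)$ stays in a box. Let $\mathcal J$ be the class of finite sums of basic functions. Its members are definable in $\mathcal R$.

We use the preparation theorem of Lion and Rolin for power-subanalytic functions ([10], together with [3]). *Given finitely many such functions of $(y,t)\in R^n\times R$, the space splits into finitely many power-subanalytic graphs and bands over subsets of $R^n$, such that on each band every given function has the form*

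$$c(y)\,u^r\,V(\pi(y,u)),\qquad u=|t-\theta(y)|>0.$$

*Here the centre $\theta$ is common to all the functions, and $\pi$ is a bounded map with components $c_j(y)u^{r_j}$. The exponents are real, $\theta,c,c_j$ are power-subanalytic, and $V$ is analytic and positive near the closure of the image of $\pi$.*

**Lemma 2.** *Let $f(y,t)\in\mathcal J$. There are finitely many power-subanalytic functions $\theta_j(y)$ such that the integral of $f$ over*

$$\{t:\ |t|<1/\varepsilon,\ \ |t-\theta_j(y)|>\varepsilon\ \text{ for all } j\}$$

*belongs to $\mathcal J$ as a function of $(y,\varepsilon)$, $\varepsilon>0$.*

*Proof.* Prepare the functions $g,e^{-Y_l},w_i$ of each basic summand, and let the $\theta_j$ be all the centres. Adjoin $\varepsilon$ to $y$. It remains to integrate one summand over a band $a(y)<u<b(y)$ with $0<a<b<\infty$.

The factors $cu^r$ of $e^{-Y_l}$ and $w_i$ are bounded, so we may count them among the components of $\pi$. Put $s=\log(u/a)$ and $S=\log(b/a)$. Each component of $\pi$ equals $v_j(y)e^{-|r_j|s}$ or $v_j(y)e^{-|r_j|(S-s)}$ with $v_j$ bounded. After partitioning the base and omitting zero components, each $v_j$ has a constant nonzero sign.

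Fix a point in the closure of the range of $(v,s,S-s)$, the last two coordinates being taken in $[0,\infty]$. Near this point we use the following variables.

- If $v_j=0$ at the point, then $-\log|v_j|$ is a large variable. Otherwise the increment of $v_j$ is a small variable.
- If $s$ and $S-s$ are both infinite, they are large variables. We call this a point of the first kind.
- Otherwise the point is of the second kind, and the increment of a finite one of $s$, $S-s$ is a small variable. In addition $S$ is a large variable if it is infinite, and its increment is a small variable if not.

We have $u^r=a^re^{rs}=b^re^{-r(S-s)}$, and in one of these expressions the exponential does not grow. By Lemma 1 a)–c), near the point $f\,du=c(y)H\,ds$, where $c$ is power-subanalytic and $H\in\mathcal D$ in the chosen variables.

By compactness there are a number $s_0$ and a finite partition of the base such that a representation of the first kind holds for $s_0\le s\le S-s_0$. Lemma 1 d) integrates it when $S$ exceeds a constant. On the rest of the band one of $s$, $S-s$ is bounded, so finitely many representations of the second kind cover it. After a further partition each of these is integrated in its small variable. The limits are constants or bounded functions of the form $S-\text{const}$, hence power-subanalytic. ∎

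*Proof of Theorem 1 from Theorem 2.* We show by induction on $d$ that $\int f(a,x)\,dx$ is definable if $f\in\mathcal J$ and each $f(a,\cdot)$ is bounded with bounded support. Apply Lemma 2 to the variable $x_d$, and then the induction hypothesis with the additional parameter $\varepsilon$. By dominated convergence, the required integral is the limit of the resulting definable function as $\varepsilon\to0$.

For arbitrary power-subanalytic $f$, apply this to $\min(f^\pm,T)$ restricted to $|x|\le T$, and let $T\to\infty$. ∎

**3.** To prove Theorem 2 we shall place a hypothetical nonstandard solution of a system of equations in a field of analytic germs. The field is built in steps, and the large variables are introduced in order of growth, as in the transbases of [11]. They need only be fixed up to bounded terms. This freedom ensures that nothing constructed earlier is exponentially small on a new scale.

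We need an auxiliary class. Let $\mathcal Q_0$ consist of the bounded holomorphic functions on $\Delta_r^n$. A bounded holomorphic function $F(L,w)$ on $\Omega_C^m\times\Delta_r^n$ belongs to $\mathcal Q_m$ if there are coefficients $F_0,F_{\alpha\nu}\in\mathcal Q_{m-1}$, on $\Omega_C^{m-1}\times\Delta_r^n$, such that for every $N$

$$F=F_0+\sum_{0<\alpha\le N,\ \nu}L_m^\nu e^{-\alpha L_m}F_{\alpha\nu}+e^{-NL_m}R_N, \tag{3}$$

where the sum is finite and $R_N$ is bounded. Then $R_N\in\mathcal Q_m$. As all $L_j\to\infty$, the function $F$ tends uniformly to a limit $\bar F(w)$.

**Lemma 3.** *After shrinking the domains, the following hold.*

*a) $\mathcal Q_m$ is a ring, stable under partial derivatives, shifts $L_j\mapsto L_j+w_i$, and the taking of Taylor coefficients and remainders in small variables. Every $F(L,u,v,w)\in\mathcal Q_m$ equals $F_1(L,u,uv,w)+vF_2(L,v,uv,w)$ with $F_1,F_2\in\mathcal Q_m$.*

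*b) If $F,G_1,\dots,G_n\in\mathcal Q_m$ and $\bar G(0)=0$, then $F(L,G)\in\mathcal Q_m$.*

*c) If $\bar F(0)=0$ and $\partial\bar F/\partial w_n(0)\ne0$, the solution $w_n$ of $F=0$ belongs to $\mathcal Q_m$.*

*d) If $F(L,w)\in\mathcal D$, then $e^{-L_1-\dots-L_m}F\in\mathcal Q_m$.*

*Proof.* We use induction on $m$. In a) the operations apply term by term to (3). Those acting on small variables, including the last decomposition of the Taylor series, are bounded linear operators into a smaller polydisc.

In b), take a domain on which $|G_i|\le r/2$. The leading coefficient $G_0$ inherits this bound, and $G-G_0=O(|e^{-\eta L_m}|)$ for some $\eta>0$. Taylor's formula at $G_0$ gives (3) on this domain. Its coefficients are polynomials in the coefficients of $G$ and in derivatives of the coefficients of $F$ evaluated at $G_0$.

In c), normalize $F$ and take a domain on which $|\partial F/\partial w_n-1|\le1/2$, and $|F|\le r/8$ for $w_n=0$. The coefficient $F_0$ inherits these bounds. By contraction the equations $F=0$ and $F_0=0$ have solutions $\phi$ and $\phi_0$, with $\phi-\phi_0=O(|e^{-\eta L_m}|)$. Expanding $F=0$ at $\phi_0$ determines the terms of (3) for $\phi$ successively. They are polynomials in derivatives of the coefficients of $F$ and in $(\partial F_0/\partial w_n)^{-1}$, all evaluated at $\phi_0$.

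In d), group the terms (2) with $\alpha_m<N$ according to $(\alpha_m,\nu_m)$. By uniqueness of asymptotic expansions the resulting coefficients do not depend on $N$, so they belong to $\mathcal D$. ∎

Consider a filter on $R^p$ with a base of connected open sets, and a field $K\supset R$ of germs of real analytic functions along this filter. Limits and the symbols $o,\sim,\asymp$ refer to the filter. Each element of $K$ has a constant sign on some set of the filter, and therefore has a finite or infinite limit. Let $\mathfrak m$ be the set of elements tending to zero.

Suppose that $L_1,\dots,L_m\in K$ tend to $+\infty$ and $L_j=o(L_{j+1})$. For any tuple $w$ of variables, possibly empty, let $\mathcal A\{w\}$ be the ring of germs at $w=0$ of the form

$$G=F(L,\psi,w),\qquad F\in\mathcal Q_m,\quad\psi_i\in\mathfrak m.$$

Such a germ has the limit $\bar G(w)=\bar F(0,w)$. We call $G$ *primitive* if $\bar G\not\equiv0$. We call $K$ a *stage* with *scales* $L_j$ if:

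1° $\mathcal A\{\}\subset K$, and positive elements of $K$ have roots of all orders in $K$;

2° every nonzero element of $\mathcal A\{w\}$ is an element of $K$ times a primitive element.

The field $R$, with $p=m=0$, is a stage.

All extensions of stages below follow one pattern. We specify a filter, a set of *generators* tending to zero, and a group $M\supset K^\times$ of *monomials*. Each monomial, or its inverse, is a generator or a bounded element of $K$. The ring $\mathcal A'\{w\}$ consists of the germs $F(L,\psi,\mu,w)$, where the $\mu_i$ are generators and $L$ may include a new scale. It suffices to prove:

(∗) *Every nonzero element of $\mathcal A'\{w\}$ is a monomial times a primitive element.*

Then $K'=M\cdot\mathcal A'\{\}$ is a stage. Indeed, sums are formed by factoring out the larger monomial, and Lemma 3 b) gives inverses and roots of primitive elements of $\mathcal A'\{\}$. An element of $K'$ tending to zero has the form $F(L,\psi,\mu)$ with $\bar F(0)=0$. By Lemma 3 b) again, the ring attached to $K'$ is exactly $\mathcal A'\{w\}$.

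Let ${}^*R$ be a nonprincipal ultrapower of $R$ over $\mathbb N$. A stage is *centred* at $t^*\in{}^*R^p$ if $t^*\in{}^*U$ for every $U$ in the filter. Evaluation at $t^*$ then identifies $K$ with an ordered subfield of ${}^*R$. The next lemma adapts arguments of [12, 13].

**Lemma 4 (free step).** *Let $K$ be centred at $t^*$ and let $\tau^*\in{}^*R\setminus K$. There is a stage $K'\supset K$ with the same scales, centred at $(t^*,\tau^*)$, which contains the new coordinate $\tau$. Every nonzero element of $K'$ is $\sim c|\tau-\theta|^r$ for some $c,\theta\in K$ and $r\in\mathbb Q$.*

*Proof.* There are two cases. In both, the new filter is generated by the old one and the conditions $|\mu|<\varepsilon$ on generators $\mu$, together with $\tau>0$ in the second case. It has a base of connected sets $\{t\in U,\ a(t)<\tau<b(t)\}$ with $a,b\in K\cup\{\pm\infty\}$.

*First case: for every $\theta\in K$ there is $b\in K$ with $\tau^*-\theta\sim b$.* Let $M=K^\times$. The generators are the functions $\sigma=(\tau-\theta)/b$, with $\theta,b\in K$, that are infinitesimal at $\tau^*$. Finitely many of them are affine functions, with bounded coefficients, of the one with the smallest $|b|$. So consider a primitive $G(\sigma,w)\in\mathcal A\{\sigma,w\}$. Write $\bar G=\sigma^eH(\sigma,w)$ with $H(0,w)\not\equiv0$. If $e=0$, then (∗) holds for $G$. Otherwise we lower $e$ as follows.

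Choose $\beta$ such that $w^\beta$ occurs in $H(0,w)$, and let $G_\beta(\sigma)$ be the coefficient of $w^\beta$ in $G$. By Lemma 3 c), the derivative $G_\beta^{(e-1)}$ has a zero in $\mathfrak m$. Translate $\sigma$ so that this zero is $0$. By hypothesis $\sigma=b(1+\sigma')$ with $b\in\mathfrak m$ and a new generator $\sigma'$. Write

$$G=\sum_{i<e}c_iG_i(w)\sigma^i+G_e(\sigma,w)\sigma^e,$$

where $c_i\in K$ and the $G_i$ are primitive. Divide by the largest of $|c_ib^i|$ and $|b^e|$. The quotient lies in $\mathcal A\{\sigma',w\}$ and has a nonzero limit $\sum_{i\le e}h_i(w)(1+\sigma')^i$. Here $h_e$ is a real multiple of $H(0,w)$, and $w^\beta$ does not occur in $h_{e-1}$.

If this limit were divisible by $\sigma'^e$, it would equal $h_e\sigma'^e$, so that $h_{e-1}=-eh_e$. This forces $h_e=0$, a contradiction. Thus $e$ has decreased.

*Second case: for some $\theta\in K$, no element of $K$ is $\asymp\tau^*-\theta$.* Replace $\tau$ by $\pm(\tau-\theta)$, so that $\tau^*>0$. The monomials are the $c\tau^r$ with $c\in K^\times$, $r\in\mathbb Q$. For $r\ne0$ they are infinite or infinitesimal at $\tau^*$, and the infinitesimal ones are the generators.

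Finitely many generators are bounded multiples of positive integer powers of at most two generators

$$u=\tau^{1/q}/b,\qquad v=a/\tau^{1/q},\qquad a,b>0.$$

Since $uv\in\mathfrak m$, Lemma 3 a) writes our element as $G_1(u,w)+vG_2(v,w)$.

If $G_1\ne0$, make it primitive by 2°. Expand it in $u$ up to the exact power of $u$ dividing its limit, and apply 2° to the lower coefficients. Treat $G_2$ in the same way. We obtain a finite sum $\sum c_j\tau^{r_j}H_j$ with distinct $r_j$ and primitive $H_j\in\mathcal A'\{w\}$. One monomial dominates the others, and division by it gives (∗). ∎

For $K=R$ and $\tau^*$ positive infinite, Lemma 4 gives the field $K_0$ of convergent Puiseux series at $+\infty$. We denote its variable by $x$.

**4.** We next adjoin a scale. Let $K$ be a stage, and let $\Lambda\in K$ tend to $+\infty$, with

$$\log|c|=o(\Lambda)\quad\text{for all }c\in K^\times. \tag{4}$$

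Keep the filter, and put $L_{m+1}=\Lambda$ and $E=e^{-\Lambda}$. The monomials are the $cE^\alpha$ with $c\in K^\times$, $\alpha\in R$. Those with $\alpha>0$ are the generators.

Let $G=F(L,\Lambda,\psi,\mu,w)$ with $F\in\mathcal Q_{m+1}$. Formula (3) and Taylor's formula in $\mu$ give, for every $N\ge0$,

$$G=\sum_{0\le\alpha\le N}E^\alpha G_\alpha+E^N\sum_j\mu'_jR_j. \tag{5}$$

The sums are finite, the coefficients $G_\alpha\in K\cdot\mathcal A\{w\}$ do not depend on $N$, the $\mu'_j$ are generators, and $R_j\in\mathcal A'\{w\}$.

Suppose some $G_\alpha$ is nonzero. Take the first one, write it as $c$ times a primitive element, and use (5) with $N=\alpha$. Then $G/(cE^\alpha)$ is primitive. So (∗) reduces to the following property:

(Z) *If all $G_\alpha$ vanish, then $G=0$.*

By passing to Taylor coefficients, it suffices to check (Z) when there are no variables $w$. When (Z) holds, we call the resulting extension an *exponential step*.

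We first treat one variable. A *chain* is a sequence $K_0\subset K_1\subset\dots\subset K_m$ of exponential steps whose scales are reduced in the sense defined below. Put $L_0=\log x$. By induction and Lemma 3 b), every nonzero element of $K_m$ has the form

$$x^re^{-\alpha\cdot L}F(L,\mu),\qquad \bar F(0)\ne0, \tag{6}$$

where $L=(L_1,\dots,L_m)$ and the $\mu_j$ are functions $x^{r'}e^{-\alpha'\cdot L}$ tending to zero. Hence $K_m$ is stable under differentiation.

If $\Lambda\in K_m$ tends to $+\infty$, then (6) shows that $\log\Lambda\asymp L_i$ for exactly one $i$, the *level* of $\Lambda$. We call $\Lambda$ *reduced* if it belongs to $K_i$. If $i<m$, then (5) shows that $\Lambda$ differs by $o(1)$ from an element of $K_{m-1}$. Repeating this, we see that every such $\Lambda$ differs by $o(1)$ from a reduced element.

**Lemma 5.** *Regard $g\in K_i^\times$ as a function of $s=L_i$, and let $\beta=\lim s^{-1}\log|g|$. For every $W$ and all large real $s$, the function $g$ extends holomorphically to the disc of radius $W$ about $s$. Moreover*

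$$g(s+z)/g(s)\to e^{\beta z}\quad\text{uniformly for }|z|\le W.$$

*Proof.* This is clear for $i=0$. Assume it for $i$. The function $D=dL_{i+1}/dL_i$ belongs to $K_i$ and tends to $+\infty$ by l'Hôpital's rule. By the hypothesis applied to $D$, the maps

$$z\mapsto\big(L_{i+1}(s+z)-L_{i+1}(s)\big)/D(s)$$

converge locally uniformly to a map with derivative $1$ at $0$. So a bounded complex increment of $L_{i+1}$ corresponds holomorphically to an increment $O(1/D)$ of $L_i$.

Under such an increment every element of $K_i$ is multiplied by $1+o(1)$. The assertion for $i+1$ follows for the functions $x^re^{-\alpha\cdot L}$. In particular the $\mu_j$ in (6) still tend to zero and the scales stay in $\Omega_C$. The last factor in (6) therefore tends to $\bar F(0)$. ∎

The next lemma is a version of Ilyashenko's uniqueness argument [7]. Related continuation results appear in [9, 14].

**Lemma 6.** *Let $K_m$ end a chain, and let $\Lambda\in K_m$ be reduced, with $L_m=o(\Lambda)$. If $G=F(L,\Lambda,\psi,\mu)$ is $O(e^{-N\Lambda})$ for every $N$, then $G=0$. In particular (Z) holds, and the chain can be extended by $\Lambda$.*

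*Proof.* Let $i$ be the level of $\Lambda$. All the $L_j$, $1\le j\le m$, are reduced and of level at most $i$, so they lie in $K_i$. Put

$$g_0=\Lambda^{3/4}L_m^{1/4},\qquad f=\Lambda-g_0,\qquad \rho=\log f,$$

omitting the factor $L_m^{1/4}$ if $m=0$. Lemma 5 applies to $f$ with a positive exponent $\beta$. Hence it remains true for $K_i$ with $\rho$ as the independent variable.

We claim that if $g\in K_i$, $g\to+\infty$ and $g=o(f)$, then

$$\operatorname{Re}g(\rho+i\sigma)\ge g(\rho)^{3/4}\qquad\text{for }|\sigma|\le\pi/2\text{ and large }\rho. \tag{7}$$

The exponent $\beta$ of $g$ with respect to $\rho$ lies in $[0,1]$. If $\beta<1$, then (7) follows from $g(\rho+i\sigma)\sim g(\rho)e^{i\beta\sigma}$.

If $\beta=1$, put $h=g/f$. This function decreases to zero and has exponent $0$, so $h'=dh/d\rho=o(h)$. The derivative $h'\in K_i$ also has exponent $0$, since otherwise $h$ would decay exponentially. Therefore $h(\rho+i\sigma)=h+i\sigma h'(1+o(1))$, and

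$$\operatorname{Re}g(\rho+i\sigma)=e^\rho\big(h\cos\sigma+|h'|\sigma\sin\sigma+o(|h'|)\big)\ge\tfrac12e^\rho|h'|=g(\rho)^{1-o(1)}.$$

This proves (7).

Now work in the half-strip $|\sigma|\le\pi/2$, $\rho\ge\rho_0$. There the modulus of each element of $K_i$ is asymptotic to its modulus at $\sigma=0$. By (7) the $L_j$ stay in $\Omega_C$. So does $\Lambda$, because $\operatorname{Re}\Lambda\ge\operatorname{Re}g_0\ge\Lambda(\rho)^{9/16}$.

By (6) and Lemma 3 b), we may assume that all small arguments of $F$ have the form $x^re^{-\alpha\cdot L-\alpha'\Lambda}$ and tend to zero. Then $\alpha'\ge0$, and

$$\alpha\cdot L+\alpha'\Lambda=\alpha'f+g,\qquad g=\alpha'g_0+\alpha\cdot L.$$

Either this expression vanishes and $r<0$, or $g$ satisfies the hypotheses of (7) and exceeds a positive power of $x$. In both cases the argument tends to zero uniformly in the half-strip.

Thus $G$ is a bounded holomorphic function of $f$ on a half-plane $\operatorname{Re}f\ge f_0$. The function $e^{N(f-f_0)}G$ is of exponential type, and it is bounded on the real ray and on the boundary line. By the Phragmén–Lindelöf theorem it is bounded in both quadrants. Hence its modulus is at most $\sup|G|$ in the half-plane. Letting $N\to\infty$ gives $G=0$. ∎

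**5.** The general case of (Z) is reduced to Lemma 6 by restriction to curves. Consider the following property of a stage $K\supset K_0$ with $m$ scales.

(P) *Let $U$ be a connected open set of the filter, $h\not\equiv0$ an analytic function on $U$, and $\Psi\subset\mathfrak m$ a finite set. Suppose the scales and the members of $\Psi$ are analytic on $U$. Then there are a chain, with last field $K^\circ$ and scales $L^\circ_1,\dots,L_m^\circ$, and a curve $\gamma\in(K^\circ)^p$ lying in $U$, such that $h\circ\gamma\not\equiv0$, and all the functions $\psi\circ\gamma$ ($\psi\in\Psi$) and $L_j\circ\gamma-L_j^\circ$ belong to $K^\circ$ and tend to zero.*

In proving (P) we may shrink $U$. An element of $K$ is either a constant plus an element of $\mathfrak m$, or the inverse of an element of $\mathfrak m$. So (P) also carries any finitely many elements of $K$ into $K^\circ$ with the same limits.

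**Lemma 7.** *The stage $K_0$ has property (P), and free steps preserve it. If $K$ has (P) and $\Lambda$ satisfies (4), then (Z) holds, and the resulting stage has (P).*

*Proof.* For $K_0$ take $\gamma(x)=x$.

In a free step, the set $U$ and the members of $\Psi$ involve only finitely many generators. In the first case of Lemma 4, express them through one generator $(\tau-\theta)/b$ and put $\tau_\lambda=\theta+\lambda b/x$. In the second case put $\tau_\lambda^{1/q}=\lambda\sqrt{ab}$. If only $u$ or only $v$ occurs, use $\lambda b/x$ or $\lambda ax$ instead.

For $1<\lambda<2$ we have $\tau_\lambda\in K$, and the substitution $\tau=\tau_\lambda(t)$ sends these generators, hence also $\Psi$, into $\mathfrak m$. Over a small enough set of the old filter the graphs of the $\tau_\lambda$ fill an open subset of $U$. So $h(t,\tau_\lambda(t))\not\equiv0$ for some $\lambda$. Now apply (P) for $K$.

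To prove (Z), let $G=F(L,\Lambda,\psi,\mu)$ with $\mu_j=c_jE^{\alpha_j}$, and suppose all $G_\alpha$ vanish. Choose a connected $U$ on which $L,\Lambda,\psi$ and the $c_j$ are analytic and the arguments of $F$ stay in a box. The coefficients in (3) have a common domain. Hence all $G_\alpha$ are analytic on $U$, and so they vanish throughout $U$.

Suppose $G\not\equiv0$. Apply (P) with $h=G$ to the elements $\psi_i$, $c_j$, $\Lambda$ and, if $m>0$, $L_m/\Lambda$. Write $\Lambda\circ\gamma=\Lambda^\circ+o(1)$ with $\Lambda^\circ$ reduced. By the shifts in Lemma 3 a), the function $G\circ\gamma$ has the form considered in Lemma 6. The $\mu'_j$ in (5) are products of powers of $\Lambda$ and of the $c_j$ with positive powers of $E$, so they tend to zero along $\gamma$. Thus $G\circ\gamma=O(e^{-N\Lambda^\circ})$ for every $N$. Lemma 6 gives $G\circ\gamma=0$, a contradiction.

Finally, the members of a finite set $\Psi$ in the new stage have the form $F(L,\Lambda,\psi,\mu)$ with $\bar F(0)=0$. Choose $\gamma$ as above for all their arguments and for the given $h$, and extend the chain by $\Lambda^\circ$. This proves (P) for the new stage. ∎

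*Proof of Theorem 2.* We use the criterion of Lion [15], which rests on Wilkie's theorem of the complement [16]. *Let rings of real analytic functions on the spaces $R^n$ contain the affine functions and be stable under partial derivatives, affine substitutions, and inversion of functions without zeros. If every system of $n$ equations in $n$ unknowns from these rings has finitely many nondegenerate solutions, then the functions generate an o-minimal structure.*

A box is the image of $R^{q+n}$ under the maps $Y_0+\xi^2$ and $2r'\xi/(1+\xi^2)$, applied coordinatewise. Compose the functions of $\mathcal D$ with these maps, and take the smallest rings as above containing the results. They generate $\mathcal R$. By Lemma 1 a), their elements are quotients, with nowhere vanishing denominators, of polynomials in $\xi$ and in functions $F(Y(\xi),w(\xi))$. Here $F\in\mathcal D$, and $(Y,w)$ is a rational map into a box.

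Suppose that some square system has infinitely many nondegenerate solutions. Then it has a nondegenerate solution $\xi^*\in{}^*R^n\setminus R^n$.

Consider the infinite numbers among the values $Y_l(\xi^*)$ occurring in the system, together with one arbitrary positive infinite number. Modulo finite numbers, their real linear span has a basis $\Lambda_1,\dots,\Lambda_m$ of positive infinite elements with all $\Lambda_j/\Lambda_{j+1}$ infinitesimal. It is obtained by repeatedly cancelling the leading parts of comparable elements.

The last nonzero coordinate of each infinite $Y_l(\xi^*)$ in this basis is positive. Make the triangular change $\Lambda_j=\sum_{i\le j}T^{j-i}\Lambda'_i$ with a large real $T$, and drop the primes. Then

$$Y_l(\xi^*)=\sum_ja_{lj}\Lambda_j+\text{a finite number},\qquad a_{lj}\ge0. \tag{8}$$

We construct a centred stage whose scales $L_j$ differ from the $\Lambda_j$ by finite numbers. Centre $K_0$ at $\Lambda_1$ and make the exponential step with $L_1=x$. Suppose the exponential step with $L_j$ has just been made, giving $K$. Then $\log|c|=O(L_j)$ for all $c\in K^\times$. There are two possibilities.

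If $\Lambda_{j+1}-\theta$ is finite for some $\theta\in K$, take $L_{j+1}=\theta$. Condition (4) holds.

Otherwise adjoin $\tau^*=\Lambda_{j+1}$ by a free step, and take $L_{j+1}=\tau$. For every $\theta\in K$ we then have $1\le|\tau-\theta|\le\tau+|\theta|$. By Lemma 4, every nonzero element $c$ of the new field satisfies $\log|c|=O(L_j+\log\tau)=o(\tau)$. So (4) holds again.

In both cases Lemma 7 allows the next exponential step.

After $L_m$, adjoin by free steps, one at a time, those coordinates of $\xi^*$ that are not yet in the field. We obtain a stage $K$ centred at a point $t^*$, and $\xi\in K^n$ with $\xi(t^*)=\xi^*$.

By (8), each $Y_l(\xi)-\sum_ja_{lj}L_j$ is a real constant plus an element of $\mathfrak m$. The same holds for each $w_i(\xi)$. By Lemmas 1 c) and 3 d), all the germs $F(Y(\xi),w(\xi))$ belong to $K$. Hence so do the left-hand sides of the system and its Jacobian.

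Evaluation at $t^*$ is injective on $K$. Therefore $\xi(t)$ is a nondegenerate solution for all $t$ in a connected set of the filter. Nondegenerate solutions are isolated, so $\xi$ is constant there, and $\xi^*\in R^n$. This contradiction proves the theorem. ∎

**6.** We give three applications. The first is to the penalty (1).

Let $Q,J,g,\varphi$ be power-subanalytic, with $Q$ compact and equal to the closure of its interior. Assume the following.

- The functions $J$ and $g(\cdot,x)$ are convex and differentiable, and $g,\nabla_ag$ are continuous.
- The feasible set is bounded, and $g(a^0,\cdot)\le-\delta<0$ on $Q$ for some $a^0$.
- Each $\varphi(A,\cdot)$ is non-negative, convex, nondecreasing and differentiable.
- As $A\to\infty$, the value $\varphi(A,s)$ tends to $0$ for $s<0$ and to $+\infty$ for $s>0$.

**Theorem 3.** *Under these assumptions, let $a(A)$ be the minimizer of $J+\Phi_A$ of least norm. As $A\to\infty$ it converges to a solution of the constrained problem, and its coordinates are eventually monotone. The measures*

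$$d\mu_A=\frac{\partial\varphi}{\partial s}\big(A,g(a(A),x)\big)\,dx$$

*on $Q$ converge weakly to a Lagrange multiplier.*

*Proof.* The convex functions $\Phi_A$ tend to $0$ in the interior of the feasible set and to $+\infty$ outside that set. By Theorem 1 of [1], minimizers exist for large $A$, are bounded, and have only solutions as limit points. By our Theorem 1 the curve $a(A)$ is definable. This gives the first assertion.

Write $a=a(A)$. We have $\nabla J(a)+\int\nabla_ag\,d\mu_A=0$, so by convexity

$$\int_Q\big(g(a,x)+\delta\big)\,d\mu_A\le\nabla J(a)\cdot(a^0-a).$$

Convexity of $\varphi$ shows that $\partial\varphi/\partial s\to0$ uniformly for $s\le-\varepsilon$. Hence $\mu_A\{g\le-\varepsilon\}\to0$ for each $\varepsilon>0$, and the last inequality bounds the total masses.

Each moment $\int x^\nu d\mu_A$ is now a bounded definable function of $A$, so it has a limit. Therefore $\mu_A$ converges weakly. The limit is carried by the active constraints and satisfies the stationarity condition. ∎

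Theorem 3 of [1] treats finitely many constraints and concerns limit points of the multipliers. O-minimality was used to prove convergence of central paths in [17].

Definability itself does not require convexity. For arbitrary power-subanalytic data, as long as $J+\Phi_A$ is finite and of class $C^1$, the number of its critical values is bounded independently of $A$. By Kurdyka's theorem [18], each of its bounded gradient trajectories has finite length.

The second application concerns pseudo-Abelian integrals, which govern the birth of limit cycles from Darboux integrable systems. Fix real numbers $\lambda_1,\dots,\lambda_k$. For real polynomials $P_0,\dots,P_k$ in two variables, put $H=\prod_{i\ge1}|P_i|^{\lambda_i}$. An *oval* is a compact nonsingular component of a level curve of $H$ in the region $P_0P_1\cdots P_k\ne0$. The ovals form one-parameter families.

**Theorem 4.** *For fixed $\lambda_1,\dots,\lambda_k$ and $n$ there is a number $N$ with the following property. If the $P_i$ and a polynomial 1-form $\eta$ have degrees at most $n$, then at most $N$ ovals $\gamma$ are isolated zeros of $\int_\gamma\eta/P_0$.*

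*Proof.* By cell decomposition, the oval through a point depends power-subanalytically on that point and on the coefficients. Cut it into graphs. Theorem 1 then shows that the integral is a definable function of the point and the coefficients.

Mark each oval by its lexicographically least point. The marks of the isolated zeros form a definable family of countable sets. Such sets are finite, and their cardinalities are uniformly bounded. ∎

For polynomial $H$ this is the theorem of Varchenko and Khovanskii [19, 20]. Novikov [21] and Bobieński and Mardešić [22] proved local bounds near generic Darboux systems, where the exponents may also vary. Theorem 4 allows every degeneration of the curves $P_i=0$, but keeps the exponents fixed.

The third application is to planar analytic vector fields. By Ilyashenko's theorem [7], the transition map at a hyperbolic saddle, written in the variable $Y=-\log x$, extends to a bounded holomorphic function on some $\Omega_C$. It has there an asymptotic expansion $\sum p_j(Y)e^{-\alpha_jY}$ with polynomial $p_j$ and $\alpha_j\to\infty$. It therefore belongs to $\mathcal D$. By Theorem 2, the germs of all these maps are definable in one o-minimal structure. This includes the resonant saddles, which are excluded in [8].

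We close with the limitations of these results. The bounds are not effective, and we do not prove that they are uniform in the exponents. The penalty $\varphi=e^{Ag}$ used in [1] is not power-subanalytic when $A$ is unbounded, so Theorem 3 does not cover it. It does cover $A\max(0,g)^p$ for every real $p>1$, and $Ag+\sqrt{A^2g^2+1}$.
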